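\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf On the Worst-Case Convergence of the Availability Factor when Repair Time Depends on Working Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The laws of the working time $\xi$ and the repair time $\eta$ of a new restorable system are given. Cycles are independent and identically distributed, but the dependence within a cycle is arbitrary. We assume that both tails are $O(s^{-K})$ with $K>2$, and that $\xi$ has a density which is $O((1+s)^{-2})$ and is bounded away from zero on some interval. For $0<\alpha<K-1$ we find a necessary and sufficient condition on the two laws for the availability factor to converge at the rate $t^{-\alpha}$ uniformly over all joint laws. Suppose further that no joint law makes $\xi+\eta$ lattice, and that $|\E e^{i\theta\xi}-\E e^{-i\theta\eta}|\sim J\theta^{-\beta}$ with $J>0$, $\beta\ge1$. Then the worst-case error is asymptotic to $C_*t^{-1/(2\beta)}$ with an explicit $C_*$, and a generic joint law attains it along a sequence of times. For exponential marginals the exponent is $1/2$.
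\end{abstract}

\section{Introduction}

Consider a restorable system which is new at time $0$. It works for a time $\xi_1$, is repaired for a time $\eta_1$, works for a time $\xi_2$, and so on. The pairs $(\xi_n,\eta_n)$ are independent copies of a pair $(\xi,\eta)$ with marginal distribution functions $F_1,F_2$ and joint law $\gamma$. With $S_n=\sum_{j\le n}(\xi_j+\eta_j)$, the availability factor is
$$
A_\gamma(t)=\PP\Big\{t\in\bigcup_{n\ge0}[S_n,S_n+\xi_{n+1})\Big\}.
$$
If $\xi+\eta$ is non-lattice and has a finite mean, the key renewal theorem \cite[Chapter XI]{Fe} gives
$$
\lim_{t\to\infty}A_\gamma(t)=A=\frac{\E\xi}{\E\xi+\E\eta}.
$$
This limit involves only the marginals.

Veretennikov and Zverkina \cite{VZ} bound the error when $\xi$ and $\eta$ are independent. They assume that the failure intensity $\lambda=F_1'/(1-F_1)$ and the repair law satisfy
\begin{equation}\label{vz}
\frac{K_1}{1+s}\le\lambda(s)\le\Lambda,\qquad 1-F_2(s)\le(1+s)^{-K_2},\qquad K_1,K_2>3,
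\end{equation}
and obtain a computable bound of order $t^{-\alpha}$ for $1<\alpha<\min(K_1,K_2)-1$. Conditions \eqref{vz} also involve only the marginals. Since a repair may well depend on the working period that preceded it, it is natural to ask how much of this bound is guaranteed by the marginals alone. Let $\Gamma$ be the set of all joint laws with marginals $F_1,F_2$. We study
$$
\Delta(t)=\sup_{\gamma\in\Gamma}|A_\gamma(t)-A| .
$$

Under \eqref{vz} even convergence can fail. Let $\xi$ be exponential with rate $4$, and let the system be restored at the next inspection, inspections being $1/8$ apart: $\eta=\lceil8\xi\rceil/8-\xi$. The density of $\eta$ exceeds $4$ on $(0,1/8)$, so \eqref{vz} holds with $K_1=K_2=4$, but the cycle length is lattice. For most marginals an exactly lattice cycle is impossible. However, $\gamma$ can keep the cycle length very close to a fine lattice, and we show that this effect governs $\Delta(t)$.

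Theorem 1 characterizes, under assumptions weaker than \eqref{vz}, the marginals for which a polynomial bound survives arbitrary dependence. For example, the whole range of exponents in \cite{VZ} survives if $F_2$ has an atom. Theorem 2 gives the exact asymptotics of $\Delta(t)$ when the characteristic functions have a power-type behaviour at infinity and a lattice cycle is impossible. For the Pareto laws that are extremal in \eqref{vz}, and even for two exponential laws, $\Delta(t)$ is asymptotic to a constant times $t^{-1/2}$.

Transforms of the availability factor with dependent periods are given in \cite{SBM}, and a reliability model with dependent intensities is treated by coupling in \cite{Zv}. The closest results on rates are those of Carlsson \cite{Ca} and Boyer \cite{Bo}. They relate the speed in the renewal theorem, for one fixed cycle law with characteristic function $\phi$, to conditions of the form $\liminf|\theta|^p|1-\phi(\theta)|>0$. We need estimates that are uniform in $\gamma$, lose nothing in the exponent and, for Theorem 2, lose nothing in the constant. We know of no earlier study of $\Delta(t)$.

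Several tools are borrowed. Fourier and Banach algebra methods for renewal remainders go back to \cite{SW,Ro}. The nearly additive structure of the frequencies where $\phi$ is close to $1$ appears in \cite{Bo}. Monotone transport on the circle and its relation to Fourier coefficients are studied in \cite{DSS,Pe,Gr}. Smoothing with a kernel of prescribed sign is a Tauberian device, see \cite{De}. The new step is Lemma \ref{rigid}: when the marginals are fixed as in Theorem 2, the cycle length cannot be close to two incommensurable lattices at the critical precision.

Section 2 lists the assumptions and notations, Section 3 states the results, and Section 4 proves them.

\section{Assumptions and notations}

\subsection{Assumptions}

Throughout, $\xi,\eta\ge0$, and for some $K>2$ and $C_0<\infty$:
\begin{itemize}
\item[(A1)] $F_1$ has a density $f_1(s)\le C_0(1+s)^{-2}$, which is bounded away from zero on some interval;
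\item[(A2)] $1-F_j(s)\le C_0(1+s)^{-K}$ for $s\ge0$ and $j=1,2$.
\end{itemize}
The law $F_2$ may be singular or discrete. Conditions \eqref{vz} imply (A1) and (A2) with $K=\min(K_1,K_2)$, because they give $K_1e^{-\Lambda s}/(1+s)\le f_1(s)\le\Lambda(1+s)^{-K_1}$.

\subsection{Notations}

\noindent\textbf{1.} Put $Z=\xi+\eta$, $\mu=\E Z$ and $\mu_2=2\E\xi^2+2\E\eta^2\ge\E Z^2$. Put $\theta_0=\mu/(4\mu_2)$. The set $\Gamma$ carries the topology of weak convergence, in which it is compact and metrizable. A subset is \emph{residual} if it contains a dense $G_\delta$ set.

\medskip\noindent\textbf{2.} We write $\hat f(\theta)=\int e^{i\theta x}f(x)\dd x$, and similarly for measures. Let $\phi_1,\phi_2,\phi$ be the characteristic functions of $\xi,\eta,Z$, and let
$$
\psi=1-\operatorname{Re}\phi,\qquad \rho=|1-\phi| .
$$
The functions $\phi,\psi,\rho$ depend on $\gamma$.

\medskip\noindent\textbf{3.} The following functions depend only on the marginals:
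$$
g(\theta)=\phi_1(\theta)-\phi_2(-\theta),\qquad D(\theta)=\sum_{k\ge1}\frac{|g(k\theta)|^2}{k^2}.
$$
The function $D$ is continuous. For $\theta>0$ it vanishes exactly when $\theta\xi$ and $-\theta\eta$ have the same law modulo $2\pi$.

\medskip\noindent\textbf{4.} For $u>0$, $x\in\mathbb R$ and $\beta\ge1$ let
$$
S(u,x)=\sum_{k\ge1}\frac{\sin kx}{k}\,e^{-k^2u},\qquad M_\beta=\max_{u>0,\ x\in\mathbb R}u^{1/(2\beta)}S(u,x).
$$
The function $S$ is a Gaussian average of the sawtooth function. It is odd in $x$, bounded, and $O(e^{-u})$ as $u\to\infty$. So the maximum is attained and is positive. We write $\zeta_\beta=\sum_{k\ge1}k^{-2\beta-2}$.

\medskip\noindent\textbf{5.} In Sections 4.1--4.4 the positive constants $c,C$, and those in $O(\cdot)$, depend only on the marginals and the exponents. In particular they do not depend on $\gamma$.

\section{Main results}

\begin{theorem}\label{T1}
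Assume {\rm(A1), (A2)} and let $0<\alpha<K-1$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Delta(t)=O(t^{-\alpha})$ as $t\to\infty$;
\item[\rm(ii)] $D(\theta)>0$ for all $\theta>0$, and $\liminf\limits_{\theta\to\infty}\theta^{1/\alpha}D(\theta)>0$.
\end{itemize}
If $F_2$ has a density, they are also equivalent to:
\begin{itemize}
\item[\rm(iii)] $A_\gamma(t)-A=O(t^{-\alpha})$ for each $\gamma\in\Gamma$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(A1), (A2)}. Suppose that $D(\theta)>0$ for all $\theta>0$, and that for some $J>0$ and $\beta\ge1$
\begin{equation}\label{gas}
|g(\theta)|\sim J\theta^{-\beta},\qquad\theta\to\infty .
\end{equation}
Put $\alpha=1/(2\beta)$. Then
$$
\lim_{t\to\infty}t^{\alpha}\Delta(t)=C_*,\qquad\text{where}\quad C_*=\frac{2M_\beta}{\mu}\Big(\frac{\mu}{\zeta_\beta J^2}\Big)^{\alpha}.
$$
Moreover, for all $\gamma$ in a residual subset of $\Gamma$,
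$$
\limsup_{t\to\infty}t^\alpha\big(A_\gamma(t)-A\big)=C_*,\qquad
\liminf_{t\to\infty}t^\alpha\big(A_\gamma(t)-A\big)=-C_* .
$$
\end{theorem}

In the following examples (A1) and (A2) are in force.

\medskip\noindent\textbf{Example 1.} Let $F_1,F_2$ have densities $f_1,f_2$ that are absolutely continuous and strictly decreasing on $[0,\infty)$. Then $\operatorname{Im}g(\theta)=\int_0^\infty(f_1+f_2)(s)\sin\theta s\dd s>0$ for $\theta>0$. Integration by parts gives \eqref{gas} with $\beta=1$ and $J=f_1(0)+f_2(0)$. Hence
$$
\Delta(t)\sim\frac{c_1}{\big(f_1(0)+f_2(0)\big)\sqrt{\mu t}},\qquad c_1=\frac{6\sqrt{10}}{\pi^2}\,M_1\approx0.84 .
$$
This covers the Pareto laws $1-F_j(s)=(1+s)^{-K_j}$, for which independence gives every exponent below $K-1$. It also covers exponential laws, for which independence gives exponential convergence.

\medskip\noindent\textbf{Example 2.} Let $F_1,F_2$ be gamma laws with a common rate $r$ and distinct shapes $\beta_1,\beta_2\ge1$. Then $|\phi_1|\ne|\phi_2|$ away from $0$, and \eqref{gas} holds with $\beta=\min(\beta_1,\beta_2)$ and $J=r^\beta$. So $\Delta(t)$ has order $t^{-1/(2\beta)}$. Here smoother marginals permit slower convergence.

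\medskip\noindent\textbf{Example 3.} If $F_2$ has an atom, then (ii) holds for every $\alpha$ (see the end of Section 4.1). Hence $\Delta(t)=O(t^{-\alpha})$ for all $0<\alpha<K-1$.

\section{Proof}

\subsection{\emph{How close to a lattice the cycle length can be}}

Fix $\theta>0$. The \emph{phases} are $\theta\xi$ and $-\theta\eta$ modulo $2\pi$. A \emph{phase coupling} is any joint law on the torus whose marginals are the laws of the two phases. Every phase coupling is induced by some $\gamma\in\Gamma$: draw the phases first, and then draw $\xi$ and $\eta$ from their conditional laws given their own phases. The \emph{residue} of $\theta Z$ is its representative in $(-\pi,\pi]$ modulo $2\pi$.

\begin{lemma}\label{circ}
{\rm(a)} For all $\gamma\in\Gamma$ and $\theta\ge\theta_0$ we have $\psi(\theta)\ge cD(\theta)$.

{\rm(b)} For all large $\theta$ there is a phase coupling $\tau_\theta$ such that $\psi(\theta)\le CD(\theta)$ for every $\gamma$ that induces $\tau_\theta$.

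{\rm(c)} If \eqref{gas} holds and $\theta$ is large, then under $\tau_\theta$ the residue $\varepsilon$ of $\theta Z$ satisfies
$$
\E\varepsilon=0,\qquad|\varepsilon|\le C\theta^{-\beta},\qquad\E\varepsilon^2\sim2\zeta_\beta J^2\theta^{-2\beta}\quad(\theta\to\infty).
$$
\end{lemma}

\begin{proof}
Norms of periodic functions are taken with respect to $\mathrm dx/2\pi$ on a period. Extend the laws of the two phases periodically to $\mathbb R$ and multiply them by $2\pi$. Let $G_1,G_2$ be right-continuous primitives of these measures, so that $G_j(x+2\pi)=G_j(x)+2\pi$. Choose the additive constants so that the periodic function $G=G_2-G_1$ has mean zero. Its Fourier coefficients have moduli $|g(k\theta)/k|$, $k\ne0$, whence
\begin{equation}\label{pars}
\|G\|_2^2=2D(\theta).
\end{equation}
The derivative of $G_1$ is $p(x)=\frac{2\pi}{\theta}\sum_{n\in\mathbb Z}f_1\big(\frac{x+2\pi n}{\theta}\big)$. By (A1), $p\le C$ for $\theta\ge\theta_0$, and $p\ge c$ for large $\theta$. Also $\|p-1\|_1\to0$ as $\theta\to\infty$. Indeed, $\|p-1\|_1$ is at most the $L^1$ distance between $f_1$ and its averages over the intervals of the grid $(2\pi/\theta)\mathbb Z$.

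(a) Let $\varepsilon$ be the residue of $\theta Z$. Let $\varphi$ be smooth and $2\pi$-periodic, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. Since $p\le C$ and $\mathcal M$ is bounded on $L^2$,
$$
\Big|\frac1{2\pi}\int_0^{2\pi}\varphi'G\dd x\Big|=\big|\E[\varphi(\theta\xi)-\varphi(\theta\xi-\varepsilon)]\big|
\le2\E\big[|\varepsilon|\,\mathcal M\varphi'(\theta\xi)\big]\le C(\E\varepsilon^2)^{1/2}\|\varphi'\|_2 .
$$
As $G$ has mean zero, $\|G\|_2^2\le C\E\varepsilon^2\le C\psi(\theta)$. Now use \eqref{pars}.

(b) Let $V$ be uniform on $[0,2\pi)$, and put $X=G_1^{-1}(V)$ and $Y=G_2^{-1}(V)$, using generalized inverses. Let $\tau_\theta$ be the law of $(X,Y)$ modulo $2\pi$. Consider the region of the $(x,v)$-plane between the graphs of $G_1$ and $G_2$, modulo the translation by $(2\pi,2\pi)$. Integrate over it, in both orders, the functions $\operatorname{sign}(v-G_1(x))$ and $2|v-G_1(x)|p(x)$. This gives
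\begin{equation}\label{fub}
\E(X-Y)=\frac1{2\pi}\int_0^{2\pi}G\dd x=0,\qquad
\E\big(G_1(X)-G_1(Y)\big)^2=\frac1{2\pi}\int_0^{2\pi}G^2p\dd x .
\end{equation}
Since $c\le p\le C$ and $\theta Z\equiv X-Y$ modulo $2\pi$, we get $2\psi(\theta)\le\E(X-Y)^2\le CD(\theta)$.

(c) The Fourier series of $G$ gives $\|G\|_\infty\le C\theta^{-\beta}$. Also $|G_1(X)-G_1(Y)|=|V-G_1(Y)|\le\|G\|_\infty$. Hence $|X-Y|\le\delta:=C\theta^{-\beta}$, and $\varepsilon=X-Y$ for large $\theta$. Next,
$$
\E\big|G_1(X)-G_1(Y)-\varepsilon\big|\le\E\int_{X-\delta}^{X+\delta}|p-1|\dd x\le C\delta\|p-1\|_1=o(\delta).
$$
By \eqref{fub} and \eqref{pars}, $\E\varepsilon^2=2D(\theta)+o(\delta^2)$. Finally, \eqref{gas} gives $D(\theta)\sim\zeta_\beta J^2\theta^{-2\beta}$.
\end{proof}

\begin{lemma}\label{dense}
Let $F_2$ have a density, let $\gamma\in\Gamma$, and let $\theta_j\to\infty$. For any phase couplings at the frequencies $\theta_j$ there are $\gamma_j\in\Gamma$ that induce them and converge to $\gamma$.
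\end{lemma}

\begin{proof}
Put $d=2\pi/\theta_j$. Write $\xi=d(N_1+W_1)$ and $\eta=d(N_2+W_2)$ with integers $N_i$ and $W_i\in[0,1)$. The grid averages of a density converge to it in $L^1$. So the total variation distance between the law of $(N_i,W_i)$ and the product of its marginals tends to zero.

Draw $(W_1,W_2)$ according to the prescribed phase coupling. Independently, draw $(N_1',N_2')$ with the law that $(N_1,N_2)$ has under $\gamma$. Given $W_i$, replace $N_i'$ by a variable having the conditional law of $N_i$ given $W_i$, using a maximal coupling. The resulting pair has the right marginals and the right phases. With probability tending to one neither integer part is changed, so its law converges to $\gamma$.
\end{proof}

We can now justify Example 3. Let $F_2$ have an atom of mass $p_0$. Then $G$ has an upward jump of at least $2\pi p_0$, so $D(\theta)>0$ for every $\theta>0$. For $\theta\ge\theta_0$ the function $G(x)+Cx$ is nondecreasing. Hence $|G|\ge\pi p_0/2$ on an interval of length $c$ adjacent to the jump, and $D(\theta)\ge c$ by \eqref{pars}.

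\subsection{\emph{A Fourier representation of the error}}

Let $0<\alpha<K-1$. Fix $\alpha'\in(\alpha,K-1)$ and put $m=\lfloor\alpha\rfloor+1$, so that $\alpha<m<K$. The first $m$ derivatives of $\phi$ and $\phi_1$ are continuous and uniformly bounded.

Let $U$ be the renewal measure of $(S_n)_{n\ge0}$ and let $h=(1-F_1)\mathbf 1_{[0,\infty)}$. Setting $A_\gamma(t)=0$ for $t<0$, we have
\begin{equation}\label{ren}
A_\gamma(t)=U*h(t)=U((-\infty,t])-\int_{-\infty}^tU*f_1(s)\dd s,\qquad \hat h(\theta)=\frac{\phi_1(\theta)-1}{i\theta}.
\end{equation}
Since $Z\ge\xi$, we have $U([x,x+1])\le U([0,1])\le C$. By (A1), $U*f_1\le\Lambda_0$ for a constant $\Lambda_0$ independent of $\gamma$. Thus $A_\gamma(t)+\Lambda_0t$ is nondecreasing and right-continuous.

Choose a real Schwartz function $\kappa_+$ with $\int\kappa_+=1$, $x\kappa_+(x)\ge0$ and $\operatorname{supp}\hat\kappa_+\subset[-1,1]$. One can take $\kappa_+(x)=x\varrho(x)^2$, where $\varrho$ is a suitably shifted and normalized real Schwartz function with spectrum in $[-\frac12,\frac12]$. Put $\kappa_-(x)=\kappa_+(-x)$. Choose a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\theta_0,\theta_0]$ and to $0$ outside $[-2\theta_0,2\theta_0]$. For $T\ge1$ define
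$$
B_\pm(\theta)=(1-\chi(\theta))\,\hat h(\theta)\,\hat\kappa_\pm(\theta/T).
$$
These functions vanish outside $\{\theta_0\le|\theta|\le T\}$, and $|B_\pm^{(l)}(\theta)|\le C/|\theta|$ for $0\le l\le m$.

\begin{lemma}\label{rep}
Suppose that $\phi(\theta)\ne1$ for $\theta\ne0$. For $t,T\ge1$,
$$
I_+(t)-C(T^{-1}+t^{-\alpha'})\le A_\gamma(t)-A\le I_-(t)+C(T^{-1}+t^{-\alpha'}),
$$
where
\begin{equation}\label{I}
I_\pm(t)=\frac1{2\pi}\int e^{-i\theta t}\frac{B_\pm}{1-\phi}\dd\theta
=\frac{1}{2\pi(it)^m}\int e^{-i\theta t}\Big(\frac{B_\pm}{1-\phi}\Big)^{(m)}\dd\theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa_{\pm,T}(x)=T\kappa_\pm(Tx)$. The monotonicity of $A_\gamma(t)+\Lambda_0t$ and the sign of $\kappa_+$ give
$$
A_\gamma*\kappa_{+,T}(t)-C/T\le A_\gamma(t)\le A_\gamma*\kappa_{-,T}(t)+C/T .
$$
It remains to prove that $A_\gamma*\kappa_T(t)=A+I(t)+O(t^{-\alpha'})$ for either sign, which we now omit.

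Let $\bar F(x)=\PP\{Z>x\}\mathbf 1_{[0,\infty)}(x)$. Then $1-\phi(\theta)=-i\theta\widehat{\bar F}(\theta)$, and $|\widehat{\bar F}(\theta)-\mu|\le|\theta|\mu_2/2$. Hence
\begin{equation}\label{small}
|\widehat{\bar F}(\theta)-\mu|\le\mu/2\quad\text{and}\quad\rho(\theta)\ge\mu|\theta|/2\qquad\text{for }|\theta|\le4\theta_0 .
\end{equation}
Let $\mathscr A$ be the convolution algebra $L^1(\mathbb R,(1+|x|)^{\alpha'}\mathrm dx)$. By the weighted Wiener theorem, an element of $\mathscr A$ with a unit adjoined is invertible if its Fourier transform is bounded away from zero. This applies to the element with transform
$$
w(\theta)=\mu+\chi(\theta/2)\big(\widehat{\bar F}(\theta)-\mu\big).
$$
By (A2) and dominated convergence, $\gamma\mapsto\bar F$ is continuous from $\Gamma$ to $\mathscr A$. Since $\Gamma$ is compact and inversion is continuous, the inverses are uniformly bounded. Therefore $\chi\hat h\hat\kappa_T/w=\hat v$ for some $v$ with $\|v\|_{\mathscr A}\le C$, uniformly in $\gamma$ and $T\ge1$. Moreover $\int v=\hat h(0)/\mu=A$.

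Put $H(t)=\int_{-\infty}^tv+I(t)$. This function is bounded and continuous, and it tends to $0$ at $-\infty$. Since $w=\widehat{\bar F}$ on the support of $\chi$,
$$
H(t)-\E H(t-Z)=v*\bar F(t)+\frac1{2\pi}\int e^{-i\theta t}B(\theta)\dd\theta=h*\kappa_T(t).
$$
Iterate this equation and use $\E H(t-S_n)\to0$. The result is $H=U*h*\kappa_T=A_\gamma*\kappa_T$. Finally, $\int_{-\infty}^tv=A+O(t^{-\alpha'})$. The second form in \eqref{I} follows by integration by parts.
\end{proof}

\subsection{\emph{The upper bound in Theorem \ref{T1}}}

We start from the identity
\begin{equation}\label{id}
1-\phi(\theta+s)=(1-\phi(\theta))+(1-\phi(s))-\E(1-e^{i\theta Z})(1-e^{isZ}).
\end{equation}
We have $\E|1-e^{i\theta Z}|^2=2\psi(\theta)\le2\rho(\theta)$. By the Cauchy--Schwarz inequality, the even function $\sqrt\rho$ is subadditive. The last term of \eqref{id} is also at most $|s|\sqrt{2\mu_2\psi(\theta)}$ in modulus. Consequently
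\begin{equation}\label{loc}
\phi(\theta+s)=\phi(\theta)+i\mu s+O\big(s^2+|s|\sqrt{\psi(\theta)}\big),\qquad
\phi'(\theta)=i\mu+O\big(\sqrt{\psi(\theta)}\big).
\end{equation}

In the rest of this subsection assume (ii). By Lemma \ref{circ}(a) and the continuity of $D$,
\begin{equation}\label{dio}
\rho(\theta)\ge\psi(\theta)\ge c|\theta|^{-1/\alpha}\qquad\text{for }|\theta|\ge\theta_0,\ \gamma\in\Gamma .
\end{equation}
In view of \eqref{small}, Lemma \ref{rep} applies to every $\gamma$.

\begin{lemma}\label{tail}
Let $t,L\ge1$, $T=Lt^\alpha$ and $b>0$, and put
$$
\mathscr E=\{\theta:\ \theta_0\le|\theta|\le T,\ \rho(\theta)\le b/t\}.
$$
Any measurable set disjoint from $\mathscr E$ contributes at most $R(b,L)t^{-\alpha}$, in modulus, to the last expression in \eqref{I}. Here $R(b,L)$ is finite, does not depend on $t$ or $\gamma$, and tends to $0$ as $b\to\infty$ for fixed $L$.
\end{lemma}

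\begin{proof}
Let $E_\delta=\{\theta:\theta_0\le|\theta|\le T,\ \rho(\theta)\le\delta\}$. We claim that
\begin{equation}\label{lev}
\int_{E_\delta}\frac{\mathrm d\theta}{|\theta|}\le C\delta^{1+\alpha}\log(2+T\delta^\alpha),\qquad0<\delta\le4 .
\end{equation}
This is obvious for $\delta>\delta_0:=\mu^2/(32\mu_2)$. Let $\delta\le\delta_0$, and let $\theta$ and $\theta+s$ lie in $E_\delta$. If $|s|\le\theta_0$, then \eqref{small} and \eqref{id} give $\mu|s|/2\le2\delta+\mu|s|/4$, so $|s|\le8\delta/\mu$. If $|s|\ge\theta_0$, then $\rho(s)\le4\delta$ by subadditivity, and \eqref{dio} gives $|s|\ge\ell:=c\delta^{-\alpha}$. By \eqref{dio} we also have $|\theta|\ge\ell$ on $E_\delta$.

Thus the part of $E_\delta$ in each interval $[n\ell,(n+1)\ell)$, $n\ge1$, has diameter at most $8\delta/\mu$. By symmetry, the integral in \eqref{lev} is at most $C\delta\sum_{1\le n\le T/\ell}(n\ell)^{-1}$. This proves the claim.

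The last integrand in \eqref{I} is at most $C|\theta|^{-1}\rho(\theta)^{-m-1}$ in modulus. Split $\{\rho>b/t\}$ into the sets $\{\delta/2<\rho\le\delta\}$ with $\delta=2^nb/t$, $n\ge1$, and apply \eqref{lev}. We obtain the assertion with
$$
R(b,L)=C\sum_{n\ge1}(2^nb)^{\alpha-m}\log\big(2+L(2^nb)^\alpha\big).
$$
This has the stated properties because $m>\alpha$.
\end{proof}

Take $L=1$ and a constant $b$ so small that $\mathscr E$ is empty, which is possible by \eqref{dio}. Lemmas \ref{rep} and \ref{tail} give $\Delta(t)\le Ct^{-\alpha}$ for $t\ge1$. Hence (ii) implies (i).

\subsection{\emph{The converse in Theorem \ref{T1}}}

\begin{lemma}\label{conv}
There are $c,\delta_1,\theta_1>0$ with the following property. If $\gamma\in\Gamma$, $M\ge1$ and $|A_\gamma(t)-A|\le Mt^{-\alpha}$ for all $t>0$, then
$$
\psi(\theta)\ge\min\big(\delta_1,\ c(M\theta)^{-1/\alpha}\big)\qquad\text{for }\theta\ge\theta_1 .
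$$
\end{lemma}

\begin{proof}
Let $\theta$ be large and $\psi(\theta)<\delta\le\delta_1$, with $\delta_1$ small. Put $s=-\operatorname{Im}\phi(\theta)/\mu$. Then $s=O(\sqrt\delta)$, and \eqref{loc} gives $\rho(\theta+s)\le C\delta$. At the complex point $z=\theta+s+i\delta$ we therefore have
$$
0<|1-\phi(z)|\le C\delta,\qquad\phi'(z)=i\mu+O(\sqrt\delta).
$$
By the Riemann--Lebesgue lemma, $\phi_1(z)\to0$ as $\theta\to\infty$, uniformly in $\delta\in(0,1]$. So $|\hat h(z)|\ge c/\theta$, while $\hat h^{(l)}(z)=O(1/\theta)$ for $0\le l\le m$. In the upper half-plane,
$$
r(z):=\int_0^\infty e^{izt}\big(A_\gamma(t)-A\big)\dd t=\frac{\hat h(z)}{1-\phi(z)}+\frac A{iz}.
$$
Differentiating $m$ times, we get
$$
r^{(m)}(z)=\frac{m!\,\hat h(z)\phi'(z)^m}{(1-\phi(z))^{m+1}}+O\Big(\frac1{\theta|1-\phi(z)|^{m}}\Big).
$$
If $\delta_1$ is small enough, this gives $|r^{(m)}(z)|\ge c\theta^{-1}\delta^{-m-1}$. On the other hand,
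$$
|r^{(m)}(z)|\le M\int_0^\infty t^{m-\alpha}e^{-\delta t}\dd t=CM\delta^{\alpha-m-1}.
$$
Hence $\delta^\alpha\ge c/(M\theta)$. Let $\delta$ decrease to $\psi(\theta)$.
\end{proof}

Suppose first that $D(\theta)=0$ for some $\theta>0$. The two phases then have the same law and can be made equal. For the corresponding $\gamma$, the variable $Z$ is lattice with some span $d$. By \eqref{ren}, $A_\gamma$ has a jump $U(\{nd\})$ at $nd$, and these jumps tend to $d/\mu$ by the lattice renewal theorem. So $A_\gamma(t)$ has no limit, and both (i) and (iii) fail.

Now assume (i). Then Lemma \ref{conv} applies with one $M$ for all $\gamma$. Taking $\gamma$ that induces $\tau_\theta$ and using Lemma \ref{circ}(b), we get $\liminf\theta^{1/\alpha}D(\theta)>0$. Thus (i) implies (ii).

Clearly (i) implies (iii). Finally, let $F_2$ have a density and suppose that $\theta_j^{1/\alpha}D(\theta_j)\to0$ for some $\theta_j\to\infty$. The sets
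$$
\{\gamma:\ \theta^{1/\alpha}\psi(\theta)<1/N\text{ for some }\theta>N\},\qquad N=1,2,\dots,
$$
are open. They are dense by Lemmas \ref{circ}(b) and \ref{dense}. By Baire's theorem they have a common point $\gamma$. By Lemma \ref{conv}, $A_\gamma(t)-A$ is not $O(t^{-\alpha})$ for this $\gamma$. So (iii) implies (ii), and Theorem \ref{T1} is proved.

\subsection{\emph{Resonant frequencies}}

From now on the assumptions of Theorem \ref{T2} hold and $\alpha=1/(2\beta)$. Then $\alpha\le\frac12<K-1$ and $m=1$. Since $D(\theta)\sim\zeta_\beta J^2\theta^{-2\beta}$, condition (ii) holds, and Section 4.3 applies.

Fix sequences $t_j\to\infty$ and $\gamma_j\in\Gamma$. We usually omit the index $j$. Limits are taken as $j\to\infty$, and constants may depend on the sequences and on fixed parameters. A real sequence $\omega=\omega_j$ is \emph{resonant of height} $a\in\mathbb R$ if
$$
\omega/t^\alpha\to a\qquad\text{and}\qquad\rho(\omega)=O(1/t).
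$$
Since $\sqrt\rho$ is even and subadditive, the resonant sequences form a group, and the height is additive. A resonant sequence of height $0$ eventually lies in $[-\theta_0,\theta_0]$ by \eqref{dio}, and is then $O(1/t)$ by \eqref{small}. Hence
\begin{equation}\label{same}
\text{two resonant sequences of equal height differ by }O(1/t).
\end{equation}
For $a\ne0$ put $u_{\min}(a)=\zeta_\beta J^2|a|^{-2\beta}/\mu$.

\begin{lemma}\label{rigid}
Let $\omega$ be resonant of height $a>0$.

{\rm(a)} The height of every resonant sequence is a rational multiple of $a$.

{\rm(b)} There are numbers $u_j$ with $\liminf u_j\ge u_{\min}(a)$, and probability laws $\nu_j$ on $\mathbb R$, such that for every fixed integer $k$
$$
\exp\Big\{-\frac t\mu\big(1-\phi(k\omega)\big)\Big\}=e^{-k^2u_j+o(1)}\,\hat\nu_j(k).
$$

{\rm(c)} If $n\ge1$ is an integer and the height $a/n$ occurs along some subsequence, then
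$$
n^{2+2\beta}u_{\min}(a)\le\limsup t\psi(\omega)/\mu<\infty .
$$
\end{lemma}

\begin{proof}
Consider finitely many sequences $\theta^{(1)},\dots,\theta^{(N)}$ whose pairwise differences tend to infinity in modulus. Since $\phi_1$ vanishes at infinity, the Gram matrix of the variables $e^{i\theta^{(l)}\xi}$ tends to the identity. So for any square integrable $Y=Y_j$ we have the Bessel inequality
\begin{equation}\label{bes}
\sum_{l=1}^N\big|\E[e^{i\theta^{(l)}\xi}\,Y]\big|^2\le(1+o(1))\E|Y|^2 .
\end{equation}

(a) Let $\omega'$ be resonant of height $a'$. Let $\varepsilon,\varepsilon'$ be the residues of $\omega Z,\omega'Z$. Their second moments are $O(1/t)$. For fixed integers $k,l$ and $\theta=k\omega+l\omega'$,
\begin{equation}\label{lin}
g(\theta)=\E\big[e^{i\theta\xi}(1-e^{-i\theta Z})\big]=i\,\E\big[e^{i\theta\xi}(k\varepsilon+l\varepsilon')\big]+O(1/t).
\end{equation}
Suppose that $a'/a$ is irrational. For $(k,l)\ne(0,0)$, condition \eqref{gas} gives $\sqrt t\,|g(\theta)|\to J|ka+la'|^{-\beta}$. By \eqref{lin} and the Cauchy--Schwarz inequality,
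$$
\frac{J^2}{(k^2+l^2)|ka+la'|^{2\beta}}\le t\big|\E[e^{i\theta\xi}\varepsilon]\big|^2+t\big|\E[e^{i\theta\xi}\varepsilon']\big|^2+o(1).
$$
Distinct pairs $(k,l)$ give distinct heights. Sum over any finite set of pairs and use \eqref{bes}. This shows that
$$
\sum_{(k,l)\ne(0,0)}\frac{J^2}{(k^2+l^2)|ka+la'|^{2\beta}}\le\limsup t\,\E(\varepsilon^2+\varepsilon'^2)<\infty .
$$
By Dirichlet's approximation theorem, infinitely many pairs satisfy $|ka+la'|\le C(k^2+l^2)^{-1/2}$. Since $\beta\ge1$, each of them contributes at least a fixed positive amount. This is a contradiction.

(b) Put $\tilde\varepsilon=\varepsilon\mathbf 1\{|\varepsilon|\le t^{-1/4}\}$. Then $\E|\varepsilon-\tilde\varepsilon|\le t^{1/4}\E\varepsilon^2=o(t^{-1/2})$. So \eqref{lin} with $l=0$ gives
$$
\sqrt t\,\big|\E[e^{ik\omega\xi}\tilde\varepsilon]\big|\to J|k|^{-1-\beta}a^{-\beta},\qquad k\ne0 .
$$
By \eqref{bes}, $\liminf t\,\E\tilde\varepsilon^2\ge2\zeta_\beta J^2a^{-2\beta}$. Thus $u_j:=t\,\E\tilde\varepsilon^2/(2\mu)$ satisfies the required bound. Since $t\,\E|\tilde\varepsilon|^3=O(t^{-1/4})$, Taylor's formula gives
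$$
\frac t\mu\big(1-\phi(k\omega)\big)=k^2u_j-\frac{ikt}\mu\E\tilde\varepsilon+\frac t\mu\E\big[1-e^{ik\varepsilon};\,|\varepsilon|>t^{-1/4}\big]+o(1).
$$
Take for $\nu_j$ the compound Poisson law with L\'evy measure $(t/\mu)\PP\{\varepsilon\in\cdot\,,\ |\varepsilon|>t^{-1/4}\}$, shifted by $(t/\mu)\E\tilde\varepsilon$.

(c) Pass to the subsequence, and let $\omega'$ be resonant of height $a/n$. By \eqref{same}, $\omega=n\omega'+O(1/t)$. The real part of \eqref{loc} gives $t\psi(\omega)=t\psi(n\omega')+o(1)$. Taking moduli in (b), applied to $\omega'$ with $k=n$, we get
$$
\liminf t\psi(n\omega')/\mu\ge n^2u_{\min}(a/n)=n^{2+2\beta}u_{\min}(a).\qedhere
$$
\end{proof}

Call a resonant sequence of height $a>0$ \emph{fundamental} if every height that occurs along any subsequence belongs to $a\mathbb Z$. If it is not fundamental, then Lemma \ref{rigid}(a) and B\'ezout's identity show that a height $a/n$ with an integer $n\ge2$ occurs along a subsequence.

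Suppose that some height $a>0$ occurs along a subsequence. By Lemma \ref{rigid}(c) there is a largest $n$ for which $a/n$ occurs along a further subsequence. A resonant sequence of this height is fundamental along that further subsequence. Thus, after passing to a subsequence, one of two cases holds:
\begin{itemize}
\item[] \textbf{Case 1.} No nonzero height occurs along any subsequence.
\item[] \textbf{Case 2.} There is a fundamental sequence.
\end{itemize}

\subsection{\emph{The shape of the error}}

\begin{lemma}\label{shape}
In Case 1, $t^\alpha(A_\gamma(t)-A)\to0$. In Case 2, let $\omega$ be fundamental of height $a$, and let $u_j,\nu_j$ be as in Lemma \ref{rigid}. Then
\begin{equation}\label{saw}
t^\alpha\big(A_\gamma(t)-A\big)=\frac2{\mu a}\int S(u_j,\omega t-x)\,\nu_j(\mathrm dx)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $L\ge1$ and $b>0$, put $T=Lt^\alpha$, and let $\mathscr E$ be as in Lemma \ref{tail}. By \eqref{dio}, any sequence of points of $\mathscr E$ has a subsequence which is resonant of some height $a'$ with $0<|a'|\le L$.

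In Case 1 the set $\mathscr E$ is therefore eventually empty, and $\limsup t^\alpha|I_\pm(t)|\le R(b,L)$. Let $b\to\infty$, apply Lemma \ref{rep}, and let $L\to\infty$.

In Case 2, we claim that for each sufficiently large $y$ the set $\mathscr E$ is eventually covered by the disjoint windows
$$
[k\omega-y/t,\ k\omega+y/t],\qquad0<|k|\le L/a .
$$
Otherwise, along a subsequence, there would be points of $\mathscr E$ whose distance from these centres, multiplied by $t$, tends to infinity. Along a further subsequence they would be resonant of height $ka$ for one such $k$. This contradicts \eqref{same}.

By Lemma \ref{tail}, the complement of the windows contributes at most $R(b,L)$ to $t^\alpha I_\pm(t)$. In the $k$-th window put $\theta=k\omega+s/t$ and $q_k=t(1-\phi(k\omega))$. The numbers $q_k$ are bounded, and $\operatorname{Re}q_k$ is bounded away from zero by \eqref{dio}. By \eqref{loc} and \eqref{ren}, uniformly in $|s|\le y$,
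$$
t(1-\phi(\theta))=q_k-i\mu s+o(1),\qquad\phi'(\theta)\to i\mu,\qquad t^\alpha B_\pm(\theta)\to\frac{i\hat\kappa_\pm(ka/L)}{ka}.
$$
In $\big(B_\pm/(1-\phi)\big)'=B_\pm\phi'/(1-\phi)^2+B_\pm'/(1-\phi)$ the second term is $O(t^{1-\alpha})$, and it is negligible. So the contribution of this window to $t^\alpha I_\pm(t)$ is
$$
\frac{i\hat\kappa_\pm(ka/L)}{ka}\,e^{-ik\omega t}\,\frac\mu{2\pi}\int_{-y}^y\frac{e^{-is}\dd s}{(q_k-i\mu s)^2}+o(1).
$$
For $\operatorname{Re}q>0$, Fourier inversion of $xe^{-qx/\mu}\mathbf 1_{[0,\infty)}(x)$ at $x=1$ gives
$$
\frac\mu{2\pi}\int_{\mathbb R}\frac{e^{-is}\dd s}{(q-i\mu s)^2}=\frac{e^{-q/\mu}}\mu .
$$
Truncation at $\pm y$ costs $O(1/y)$, uniformly for bounded $q$. Let $j\to\infty$, then $y\to\infty$, then $b\to\infty$. Together with Lemma \ref{rigid}(b), this shows that for each fixed $L$
$$
t^\alpha I_\pm(t)=\frac1{\mu a}\sum_{k\ne0}\frac ik\,\hat\kappa_\pm(ka/L)\,e^{-ik\omega t}e^{-k^2u_j}\hat\nu_j(k)+o(1).
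$$
We have $|\hat\kappa_\pm(x)-1|\le C|x|$, and $u_j$ is eventually bounded away from zero. So replacing $\hat\kappa_\pm$ by $1$ changes the sum by $O(1/L)$. After this replacement the sum, with its prefactor, equals the main term of \eqref{saw}. Apply Lemma \ref{rep} and let $L\to\infty$.
\end{proof}

\subsection{\emph{Completion of the proof of Theorem \ref{T2}}}

\subsubsection{Upper bound.}
Take any $t_j\to\infty$ and $\gamma_j\in\Gamma$, and pass to a subsequence on which Case 1 or Case 2 holds. In Case 1 the normalized error tends to zero. In Case 2 we use \eqref{saw}, the bound $|S(u,x)|\le M_\beta u^{-\alpha}$ and Lemma \ref{rigid}(b):
$$
\limsup t^\alpha|A_\gamma(t)-A|\le\frac{2M_\beta}{\mu a}\,u_{\min}(a)^{-\alpha}=C_* .
$$
Hence $\limsup_{t\to\infty}t^\alpha\Delta(t)\le C_*$.

\subsubsection{Lower bound.}
Let $(u_*,x_*)$ attain $M_\beta$, and define $a>0$ by $u_{\min}(a)=u_*$. Fix a sign. Given any $t_j\to\infty$, choose
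$$
\omega=at^\alpha+O(1/t)\qquad\text{with}\qquad\omega t\equiv\pm x_*\pmod{2\pi}.
$$
Let $\gamma_j$ be \emph{any} element of $\Gamma$ that induces $\tau_\omega$. By Lemma \ref{circ}(c), the residue of $\omega Z$ satisfies
$$
\E\varepsilon=0,\qquad|\varepsilon|\le Ct^{-1/2},\qquad t\,\E\varepsilon^2\to2\mu u_* .
$$
So $\omega$ is resonant of height $a$, and $t\psi(\omega)/\mu\to u_{\min}(a)$. By Lemma \ref{rigid}(c), no height $a/n$ with $n\ge2$ can occur. Hence $\omega$ is fundamental. In Lemma \ref{rigid}(b) we have $u_j\to u_*$, and $\nu_j$ is the unit mass at $0$ for large $j$. Now \eqref{saw} gives
\begin{equation}\label{att}
t_j^\alpha\big(A_{\gamma_j}(t_j)-A\big)\to\pm\frac2{\mu a}S(u_*,x_*)=\pm C_* .
\end{equation}
This proves that $t^\alpha\Delta(t)\to C_*$.

\subsubsection{Generic joint laws.}
The density $f_1$ is bounded, so $\phi_1\in L^2$. By \eqref{gas} also $g\in L^2$. Hence $\phi_2\in L^2$, and $F_2$ has a density. For $N\ge1$ put
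$$
O_N^\pm=\{\gamma:\ \pm t^\alpha(A_\gamma(t)-A)>C_*-1/N\text{ for some }t>N\}.
$$
By Lemma \ref{dense}, the laws $\gamma_j$ in \eqref{att} can be chosen to converge to any given element of $\Gamma$. So the sets $O_N^\pm$ are dense.

They are also open. By right-continuity, the inequality defining $O_N^\pm$ persists on some interval $[t,t']$. It therefore suffices to know that
$$
\int_t^{t'}A_\gamma(s)\dd s=\sum_{n\ge0}\E\int_t^{t'}h(s-S_n)\dd s
$$
is continuous in $\gamma$. Each term is the expectation of a bounded continuous function of $S_n$. It is at most $(t'-t)\PP\{\xi_1+\dots+\xi_n\le t'\}$, which is summable and does not depend on $\gamma$. This gives the continuity.

The intersection of all the sets $O_N^\pm$ is residual. On it, the upper and lower limits are $\pm C_*$, by the upper bound already proved. This completes the proof. \qed

\medskip\noindent\textbf{Remark.} The upper bound of Theorem \ref{T1} extends to a system that is not new. If the first renewal occurs at a time $Z_0$, independent of the later cycles, and the system works only during an initial part of $[0,Z_0)$, then the error is at most $\PP\{Z_0>t/2\}+\sup_{s\ge t/2}\Delta(s)$. Unlike the constant in \cite{VZ}, the constant in Theorem \ref{T1} has not been made explicit. If $D>0$ on $(0,\infty)$ and \eqref{gas} holds with $1/(2K-2)<\beta<1$, Theorem \ref{T1} still shows that the best exponent is $1/(2\beta)$. But the proof of Lemma \ref{rigid}(a) fails in that range, and we do not know the exact constant there.

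\end{document}
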